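# A Coding Theorem for Information Laundering of High-Dimensional Multi-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much information a prediction service must reveal about its weights at a given utility loss. The model applies a public stochastic head, with finitely many responses, to a fixed number of secret linear features with Gaussian weights. Queries are isotropic unit vectors in $\mathbb R^d$ with $\mathbb E\langle X,X'\rangle^4=o(1/d)$. Utility loss is the Kullback-Leibler divergence between the authentic kernel and the served kernel averaged over the defender's randomness.

As $d\to\infty$, the least leakage per dimension over all defenses has a single-letter formula, provided the number of queries is superlinear in $d$. A stateless defense attains it, even against unlimited adaptive queries. That defense uses a Gaussian input kernel whose noise is drawn once, followed by a redesigned head. For heads with Lipschitz log-probabilities, zero utility loss costs a bounded number of nats per weight. For logistic regression on the sphere with stateless defenses, we also find the largest weight uncertainty that a user with $m$ random queries cannot detect.

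## I. Introduction

Alice owns a trained model and sells its predictions. Bob sends queries, and he may use the responses to reconstruct the model. Wang, Xiang, Gao and Ding [1] proposed that Alice *launder* this exchange. She passes the query $X$ through a random kernel to obtain $\tilde X$. She then passes her model's response $\tilde Y$ through a second kernel to obtain $Y$. The two kernels are chosen to minimize

$$
\mathbb E\,D_{\rm KL}\big(p_{K_*}(\cdot\mid X),\,p_K(\cdot\mid X)\big)+\beta_1I(X;\tilde X)+\beta_2I(Y;\tilde Y),\tag{1}
$$

where $p_{K_*}$ is the authentic kernel and $p_K$ is the effective one.

The penalties in (1) measure information about one query and one response. Alice's secret, however, is the model, and Bob can combine any number of responses. The effect of these penalties on Bob's estimation was left open in [1], as were continuous alphabets and the relative value of the two kernels. These problems lead to the following question.

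*(Q1) At a given utility loss, how much information about the model must Alice reveal over the whole life of the service, and which defense attains the minimum?*

We answer this for multi-index models in high dimension. They include generalized linear models, oblique decision trees of fixed size, and neural networks whose secret first layer has fixed width. The competing defenses may keep state and may inspect all queries before answering any. The answer is nevertheless a close relative of (1), with three changes. The input kernel must be Gaussian, the head may be redesigned, and the output penalty disappears.

The first term of (1) concerns the law of a single response. A user who compares many responses might notice more, which raises a second question.

*(Q2) How much privacy remains if a user with many queries must be unable to detect the laundering?*

We answer this for logistic regression. Below $\sqrt d$ queries, the answer is governed by the poles of the logistic function at $\pm i\pi$.

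### A. Related Work

Model extraction through prediction interfaces was demonstrated in [2]. Grana [3] analyzed particular input perturbations for linear and logistic regression. Wang, Yang and Ding [4] developed a framework based on statistical risk and obtained rates for several defenses, including correlated response noise. The Caliber defense [5] bounds the cost of recovering the logits of a single input.

Ghazi, Manurangsi and Steinke [6] showed that an unbounded attacker can distill any server that is accurate conditionally on the transcript. Their theorem is consistent with ours. Bob can always copy the service that he observes, and our subject is what that copy reveals about the authentic weights.

Preserving the response law on average over a secret key is the standard used for distortion-free watermarks [7]. Diao et al. [8] pursue lossless sampling as a defense against distillation. To our knowledge, none of these works determines the least total leakage over all defenses. Section III-C discusses the closest mathematical antecedents.

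### B. Contributions and Outline

We make three contributions.

First, we prove a coding theorem for model privacy (Theorem 1). It covers every public head with finitely many responses, a fixed number of features with Gaussian weights, and every isotropic query distribution on the unit sphere with $\mathbb E\langle X,X'\rangle^4=o(1/d)$. This condition cannot be relaxed to $O(1/d)$. The converse rests on a conditional central limit theorem that holds for arbitrary side information (Lemma 1).

Second, we show that heads with Lipschitz log-probabilities can be served with exactly the authentic effective kernel, at bounded leakage per weight (Theorem 2).

Third, we study logistic regression with uniform weights and queries on spheres, against stateless defenses (Theorem 3). The largest undetectable squared error per weight, in a list-decoding sense, has order $\min\{1/\log m,\ \sqrt d/m\}$. We obtain the sharp constant in the first regime. Without a secret key, the error is $O(1/m)$.

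Section II formulates the problem. Section III gives the optimal design, and Section IV treats logistic regression. Section V concludes. The proofs are in the Appendix.

## II. Formulation

### A. Background

Fix an integer $k\ge1$ and a finite response alphabet $\mathcal Y$. Queries are unit vectors in $\mathbb R^d$. They may be raw inputs or normalized features from a public network.

**Definition 1 (Multi-index model).** A *head* is a measurable kernel $\kappa(y\mid z)$ from $\mathbb R^k$ to $\mathcal Y$. The authentic model is
$$p_{K_*}(y\mid x)=\kappa(y\mid\Theta x).$$
The head is public and does not depend on $d$. The secret matrix $\Theta\in\mathbb R^{k\times d}$ has independent $\mathcal N(0,1)$ entries.

We use a narrow class of defenses for our constructions and a very broad class for our lower bound.

**Definition 2 (Static defense).** Alice draws a key $W$ once, from a kernel $P_{W\mid\Theta}$. She answers each query $x$ with a fresh sample from $g_W(\cdot\mid x)$, where the map $g$ is public. The *leakage* is $I(\Theta;W)$.

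By data processing, $I(\Theta;W)$ bounds what any coalition learns from any number of adaptive queries.

**Definition 3 (General defense).** Bob submits $n$ independent queries $X^n$ with law $p_X$. Alice returns $Y^n$ through an arbitrary kernel of $(\Theta,X^n)$. The *leakage* is $I(\Theta;X^n,Y^n)$.

The effective kernel of a general defense is $p_K(y\mid x)=\mathbb P(Y_\iota=y\mid X_\iota=x,\Theta)$, where $\iota$ is a uniformly random position. For a static defense, it equals $\mathbb E[g_W(y\mid x)\mid\Theta]$. The *utility loss* is the first term of (1), averaged over $\Theta$ and $X\sim p_X$.

Among defenses with utility loss at most $D$, let $L_n(D)$ be the infimum of the leakage over general defenses, and $L_\infty(D)$ the infimum over static defenses. Then $L_n(D)\le L_\infty(D)$.

**Definition 4 (Incoherent queries).** A sequence of query distributions, indexed by $d$, is *incoherent* if independent $X,X'\sim p_X$ satisfy
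$$
\mathbb E\,XX^{\mathsf T}=I/d,\qquad d\,\mathbb E\langle X,X'\rangle^4\to0 .\tag{2}
$$

Examples include the uniform laws on the sphere and the normalized hypercube, and normalized four-wise independent signs. More generally, (2) holds for every isotropic law on the sphere whose one-dimensional marginals have kurtosis $o(d)$, uniformly in the direction.

### B. Notation

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The vector $N$ is standard Gaussian in $\mathbb R^k$, and $P_tf(z)=\mathbb Ef(z+\sqrt tN)$. The features $Z=\Theta X$ have law $\mathcal N(0,I_k)$. Keys take values in standard Borel spaces. Limits are taken as $d\to\infty$.

## III. Optimal Information Laundering

### A. The Gaussian Laundering Principle

A *Gaussian design* consists of a random symmetric $k\times k$ matrix $S$ with $0\preceq S\prec I$, and a new head $q(y\mid\tilde z,S)$. With $S,Z,N$ independent, define

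$$
\tilde Z=SZ+(S-S^2)^{1/2}N,\qquad \bar\kappa(y\mid z)=\mathbb E\big[q(y\mid\tilde Z,S)\mid Z=z\big].
$$

Given $S$, the vectors $\tilde Z\sim\mathcal N(0,S)$ and $Z-\tilde Z\sim\mathcal N(0,I-S)$ are independent. Hence $I(Z;\tilde Z\mid S)=-\frac12\mathbb E\log\det(I-S)$. Set

$$
R(D)=\inf\Big\{I(Z;\tilde Z\mid S):\ \mathbb E\,D_{\rm KL}\big(\kappa(\cdot\mid Z),\bar\kappa(\cdot\mid Z)\big)\le D\Big\},\tag{3}
$$

where the infimum is over Gaussian designs and $\inf\emptyset=\infty$. Neither $d$ nor $p_X$ appears in (3). The following algorithm turns a design into a static defense.

> **Algorithm 1: Gaussian laundering with frozen noise**
>
> **Input:** weights $\Theta$ and a Gaussian design.
>
> 1. Draw $S$ and a standard Gaussian matrix $G\in\mathbb R^{k\times d}$, once.
> 2. Store $W=(S,\tilde\Theta)$, where $\tilde\Theta=S\Theta+(S-S^2)^{1/2}G$.
> 3. Answer each query $x$ with a sample from $q(\cdot\mid\tilde\Theta x,S)$.

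### B. The optimal solution

**Theorem 1.** *Consider a multi-index model as in Definition 1, and let $D\ge0$.*

*(a) For every $d$ and every $p_X$ on the unit sphere, $L_\infty(D)\le d\,R(D)$.*

*(b) If the queries are incoherent and $n/d\to\infty$, then*
$$
\lim_{d\to\infty}\frac{L_n(D)}d=\lim_{d\to\infty}\frac{L_\infty(D)}d=R(D).
$$

Under these assumptions, state and advance knowledge of the queries do not help Alice, to first order. Bob needs only a superlinear number of ordinary queries to force the optimal leakage. Against Algorithm 1, further queries cannot take him beyond it, and his mean squared error for $\Theta$ stays at least $d\,\mathbb E\operatorname{tr}(I-S)$.

The difficulty in (b) is that the posterior of $\Theta$ under an arbitrary defense has no evident structure. It might, for instance, be concentrated near a code or a lattice. The next lemma shows that a typical query sees a Gaussian posterior once a negligible amount of extra information is revealed.

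**Lemma 1 (Conditional Gaussianity).** *Assume (2). Let $W$ be arbitrarily correlated with the Gaussian matrix $\Theta$, and let $X\sim p_X$ be independent of both. One can append to $W$ data generated from $\Theta$ and independent noise so that the result $W^+$ satisfies*
$$I(\Theta;W^+)\le I(\Theta;W)+o(d)$$
*and has the following property. Put $M=\mathbb E[Z\mid W^+,X]$ and $\Sigma=\operatorname{Cov}(Z\mid W^+,X)$. For every $\omega\in\mathbb R^k$ and every bounded Lipschitz function $h$,*

$$
\mathbb E\Big|\mathbb E[e^{i\omega\cdot Z}\mid W^+,X]-e^{i\omega\cdot M-\omega^{\mathsf T}\Sigma\omega/2}\Big|\to0,\tag{4}
$$
$$
\mathbb E\big[h(\Sigma)\big(e^{i\omega\cdot Z}-e^{-|\omega|^2/2}\big)\big]\to0.\tag{5}
$$

The proof of Theorem 1(b) has three steps. We first replace a general defense by a static one, namely Bob's own predictor after part of the transcript. We then bound the leakage below by $-\frac d2\mathbb E\log\det\Sigma$, up to $o(d)$. Finally, (4) and (5) identify every weak limit as a Gaussian design with $S=I-\Sigma$.

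The optimum can be finite even when no utility is sacrificed.

**Theorem 2.** *Suppose that $z\mapsto\log\kappa(y\mid z)$ is $\Lambda$-Lipschitz for every $y$, with $\Lambda>0$. Then some Gaussian design has $\bar\kappa=\kappa$ everywhere and*
$$
R(0)\le I(Z;\tilde Z\mid S)\le\frac k2\log\big(64(1+16k\Lambda^2)\big).
$$
*With this design, Algorithm 1 has $p_K=p_{K_*}$ for every $\Theta$ and every unit query.*

This covers every head formed by a ReLU network followed by sampling from a softmax. The randomness already present in the response can carry the noise that hides the weights.

We next interpret the two kernels in (1). In Algorithm 1, each nat passing through the input kernel costs exactly $d$ nats about the model, while the redesigned head serves to restore utility. Output laundering alone cannot give such a bound. For example, when $k=1$ and $d\ge3$, a nonconstant served kernel that is a function of $\Theta x$ determines the line spanned by $\Theta$. Its leakage is therefore infinite. The same applies to a Gaussian input kernel whose noise is redrawn for every query.

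Both hypotheses of Theorem 1(b) are needed. Take the hard threshold $\kappa(1\mid z)=\mathbf 1\{z>0\}$. Given $S$, the laws of $\tilde Z$ for different values of $Z$ are mutually absolutely continuous. So $\bar\kappa(1\mid\cdot)$ vanishes everywhere if it vanishes anywhere, and $R(0)=\infty$. Yet $L_n(0)\le n\log2$, which is $O(d)$ when $n=O(d)$. Moreover, if $p_X$ is uniform on an orthonormal basis, then $d\,\mathbb E\langle X,X'\rangle^4=1$, and storing the $d$ labels gives $L_\infty(0)\le d\log2$.

### C. Further Discussions on Related Work

**Model compression: distorting a reconstruction instead of its average.** The closest result is that of Gao, Liu, Wang and Oh [9], who found the rate-distortion function of linear regression with Gaussian weights. Their distortion is charged to each reconstruction, and it reduces to a quadratic form in the weights. Ours is charged after averaging over the key, and both the head and the reconstruction are arbitrary. At $D=0$, the static problem is a form of one-way channel simulation, as studied for quantum correlations in [10] and through a mutual information formula in [11].

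**Gaussian projections: incoherent queries instead of Gaussian directions.** Most projections of a high-dimensional vector along Gaussian or uniform directions are nearly Gaussian under mild conditions [12], and conditional versions are known [13]. Lemma 1 assumes only (2) of the directions. Revealing a little extra information to simplify a posterior is an idea from correlation rounding [14] and from Eldan's measure decompositions [15], which control correlations. Here we use it to establish Stein's identity for the conditional marginals. Our determinant bound is the Gaussian case of the entropic Brascamp–Lieb inequality [16].

**Bernoulli factories: hiding a parameter instead of simulating a coin.** The recursion behind Theorem 2 adapts the construction of Keane and O'Brien [17] to Gaussian observations. For the logistic head, an exact representation also follows from the classical fact that the logistic law is a normal scale mixture [18].

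## IV. Special Case: Undetectable Laundering of Logistic Regression

A user with many queries may detect the realized noise level $S$ in Theorem 2, although each response has the correct law. We now require that no test can detect the defense, even one that knows the weights.

Fix $B>0$. Let $\theta$ be uniform on the sphere of radius $\sqrt d$, and let $p_X$ be uniform on the unit sphere. The response $Y\in\{-1,1\}$ has
$$p_{K_*}(1\mid x)=\sigma(B\,\theta\cdot x),\qquad \sigma(z)=1/(1+e^{-z}).$$

A sequence of static defenses is *$m$-undetectable* if, uniformly in $\theta$, the joint law of $m$ independent queries and their responses is within $o(1)$ of the authentic law in total variation.

A list of vectors *succeeds at level $\varepsilon$* if it contains some $\hat\theta$ with $|\hat\theta-\theta|^2\le\varepsilon d$. The defenses are *$\varepsilon$-private* if every list of $e^{o(d)}$ vectors computed from $W$ succeeds with probability tending to zero. Allowing such lists gives Bob $o(d)$ bits of arbitrary advice.

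**Theorem 3.** *In this setting, let $m\to\infty$ with $m\le d^{O(1)}$. Fix $\eta\in(0,1)$ and put*
$$
\varepsilon_m=\frac{4\pi^2}{B^2\log m}.
$$

*(a) If $\varepsilon\le(1-\eta)\varepsilon_m$ and $\varepsilon m/\sqrt d\to0$, there is an $m$-undetectable, $\varepsilon$-private static defense.*

*(b) Suppose that $\varepsilon\ge(1+\eta)\varepsilon_m$ or that $\varepsilon m/\sqrt d\to\infty$. For every $m$-undetectable static defense, some list of $e^{o(d)}$ vectors computed from the served kernel $g_W$ succeeds at level $\varepsilon$ with probability tending to one.*

In particular, $\varepsilon_m$ is a sharp threshold whenever $m=O(\sqrt d)$. By comparison, suppose the served kernel is determined by $\theta$, as it is for the memoryless kernels of [1]. The proof then shows that undetectability lets Bob reach squared error $O(1/m)$ per weight.

The construction deconvolves the logistic law by a Gaussian, a task studied numerically in [19]. The converse uses a quadratic test familiar from minimax testing [20], and an energy increment argument in the manner of [21].

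## V. Conclusion and Further Remarks

For multi-index models with Gaussian weights and incoherent queries, the information laundering objective acquires an exact operational meaning when written in the form (3). In high dimension, frozen Gaussian input noise with a redesigned head is optimal among all defenses.

Three problems remain open. First, what is the optimal leakage when $n/d$ tends to a constant? Second, what replaces (3) when the width grows with $d$, or when several wide layers are secret? Third, what is the analogue of Theorem 3 for general heads and for stateful defenses?

**Appendix.** Appendix A proves Lemma 1. Appendices B, C and D prove Theorems 1, 2 and 3.

## Appendix

### A. Proof of Lemma 1

Put $\delta=d\,\mathbb E|\langle X,X'\rangle|^3$. Isotropy gives $d\,\mathbb E\langle X,X'\rangle^2=1$, so $\delta\to0$ by (2) and Cauchy–Schwarz. Choose integers $J\to\infty$ so slowly that $e^{cJ^2}\delta\to0$ for every fixed $c$. Integrals in $x$ are with respect to $p_X$.

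**Step 1: The extra information.** Let $G_1,\dots,G_{J+1}$ be independent standard Gaussian matrices, and set
$$\Theta_r=\Theta+JG_r,\qquad \mathcal F_r=\sigma(W,\Theta_1,\dots,\Theta_r),\qquad\hat\Theta_r=\mathbb E[\Theta\mid\mathcal F_r].$$
Draw $j$ uniformly from $\{0,\dots,J-1\}$ and let $W^+=(j,W,\Theta_1,\dots,\Theta_j)$. The noisy copies are independent of $W$ given $\Theta$, so
$$I(\Theta;W^+)\le I(\Theta;W)+I(\Theta;\Theta_1,\dots,\Theta_J)\le I(\Theta;W)+\frac{kd}{2J}.$$

Write $\mathbb E_r=\mathbb E[\,\cdot\mid\mathcal F_r,X]$. Unconditional expectations include the average over $j$. Martingale increments are orthogonal, so for every square-integrable function $H$ of $Z$,

$$
\mathbb E|\mathbb E_{j+1}H-\mathbb E_jH|^2\le\frac{\mathbb E|H|^2}J,\qquad
\mathbb E\|\hat\Theta_{r+1}-\hat\Theta_r\|_F^2\le\frac{kd}J\quad(r=j,\ j+1).\tag{6}
$$

**Step 2: The Stein discrepancy.** Fix $\omega$. Let $M_r$ and $\Sigma_r$ be the mean and covariance of $Z$ under $\mathbb E_r$, and put
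$$
f_r=\mathbb E_re^{i\omega\cdot Z},\qquad T_r(\omega)=\mathbb E_r\big[(Z-M_r)e^{i\omega\cdot Z}\big]-if_r\Sigma_r\omega .
$$
We will show that $\mathbb E|T_j(\omega)|\to0$.

The vector $T_r$ is a polynomial in the conditional expectations of $e^{i\omega\cdot Z}$, $Ze^{i\omega\cdot Z}$, $Z$ and $ZZ^{\mathsf T}$. These variables have moments of all orders, independent of $d$. Thus (6) and Hölder's inequality give

$$\mathbb E|T_{j+1}-T_j|=O(J^{-1/2}).\tag{7}$$

Fix a coordinate $l$. Choose an $\mathcal F_j$-measurable function $u(x)$ of modulus one with $u(X)T_{j,l}=|T_{j,l}|$. Define
$$
b(x)=u(x)e^{i\omega\cdot\Theta x},\qquad V=\int b(x)\,x,\qquad A=\int b(x)\,xx^{\mathsf T},
$$
$$
\hat A=\mathbb E[A\mid\mathcal F_{j+1}],\qquad U=V-i\hat A\Theta^{\mathsf T}\omega .
$$
Isotropy gives $|V|\le d^{-1/2}$ and $\|\hat A\|_{\rm op}\le1/d$. Hence $\mathbb E|U|^2\le(1+|\omega|)^2/d$. Since $\hat A=\int u(x)f_{j+1}(x)\,xx^{\mathsf T}$, conditioning on $\mathcal F_{j+1}$ gives

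$$
\mathbb E[u(X)T_{j+1}]=\mathbb E[(\Theta-\hat\Theta_{j+1})U].\tag{8}
$$

**Step 3: $U$ is almost $\mathcal F_{j+2}$-measurable.** Let $s=J|\omega|$. For $r\in\{j+1,j+2\}$, put
$$\gamma_r=(\Theta_r-\Theta)^{\mathsf T}\omega\sim\mathcal N(0,s^2I_d),\qquad e_r(x)=e^{i\gamma_r\cdot x+s^2/2}.$$
The vector $\gamma_r$ is independent of $(\Theta,\mathcal F_{r-1})$. The product $b(x)e_r(x)=u(x)e^{i\omega\cdot\Theta_rx+s^2/2}$ is $\mathcal F_r$-measurable.

Write $\rho=\langle x,x'\rangle$. The centered processes $e_r(x)-1$ and $e_r(x)-1-i\gamma_r\cdot x$ have covariance kernels $e^{s^2\rho}-1$ and $e^{s^2\rho}-1-s^2\rho$. These are bounded in modulus by $e^{s^2}|\rho|$ and $e^{s^2}\rho^2$, respectively. Expanding the squares gives

$$
\mathbb E\Big\|\int b\,e_r\,xx^{\mathsf T}-A\Big\|_F^2\le\frac{e^{s^2}\delta}d,\qquad
\mathbb E\Big|\int b\,e_r\,x-V-iA\gamma_r\Big|^2\le\frac{e^{s^2}\delta}d.\tag{9}
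$$

Conditional expectation is the best approximation in $L^2$. So the first bound, with $r=j+1$, implies $\mathbb E\|A-\hat A\|_F^2\le e^{s^2}\delta/d$. By independence,
$$\mathbb E|(A-\hat A)\gamma_{j+2}|^2\le s^2e^{s^2}\delta/d.$$
Now apply the second bound with $r=j+2$. The $\mathcal F_{j+2}$-measurable vector
$$\tilde U=\int b\,e_{j+2}\,x-i\hat A\Theta_{j+2}^{\mathsf T}\omega$$
satisfies $\mathbb E|U-\tilde U|^2\le2(1+s^2)e^{s^2}\delta/d=o(1/d)$.

Since $\mathbb E[(\Theta-\hat\Theta_{j+2})\tilde U]=0$, the right side of (8) equals
$$
\mathbb E[(\Theta-\hat\Theta_{j+2})(U-\tilde U)]+\mathbb E[(\hat\Theta_{j+2}-\hat\Theta_{j+1})U].
$$
By Cauchy–Schwarz and (6), the two terms have norms at most $\sqrt{kd}\cdot o(d^{-1/2})$ and $(1+|\omega|)\sqrt{k/J}$. Together with (7), this proves $\mathbb E|T_{j,l}|\to0$ for every $l$.

**Step 4: Proof of (4).** Here $M=M_j$ and $\Sigma=\Sigma_j$. Let $\psi(t)=\mathbb E_je^{it\omega\cdot(Z-M)}$. Then
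$$\psi'(t)=-t\,(\omega^{\mathsf T}\Sigma\omega)\,\psi(t)+ie^{-it\omega\cdot M}\,\omega\cdot T_j(t\omega).$$
Since $\Sigma\succeq0$, solving this equation gives
$$\big|\psi(1)-e^{-\omega^{\mathsf T}\Sigma\omega/2}\big|\le|\omega|\int_0^1|T_j(t\omega)|\,dt .$$
We have $\mathbb E|T_j(t\omega)|\le\sqrt k+k|\omega|$. Dominated convergence proves (4).

**Step 5: Proof of (5).** Let $C$ be the $kd\times kd$ covariance of $\Theta$ given $W^+$. Its $d\times d$ blocks satisfy $\Sigma_{ll'}=X^{\mathsf T}C_{ll'}X$.

Given $\mathcal F_j$, linear estimation from $\Theta_{j+1}$ reduces the mean squared error by $\sum_\lambda\lambda^2/(\lambda+J^2)$, where the sum is over the eigenvalues of $C$. Optimal estimation reduces it at least as much. Therefore (6) gives
$$\mathbb E\sum_{\lambda>J^2}\lambda\le\frac{2kd}J.$$
Set these eigenvalues to zero, and call the resulting matrices $C^\circ$ and $\Sigma^\circ(x)$. Then $\Sigma-\Sigma^\circ\succeq0$ and $\mathbb E\operatorname{tr}(\Sigma-\Sigma^\circ)\le2k/J$. Each block of $C^\circ$ has operator norm at most $J^2$.

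Consider the map $\mathcal Q$ from matrices with the Frobenius norm to $L^2(p_X)$, given by $(\mathcal QE)(x)=\sqrt d\,x^{\mathsf T}Ex$. The operator $\mathcal Q\mathcal Q^*$ has kernel $d\langle x,x'\rangle^2$. So the fourth powers of the singular values of $\mathcal Q$ sum to
$$d^2\,\mathbb E\langle X,X'\rangle^4\le d\delta.$$
At most $J^{12}\delta d$ singular values exceed $J^{-3}$.

Each entry of $\Sigma^\circ$ is bounded by $J^2$ and has the form $\mathcal QE$ with $\|E\|_F\le J^2$. It therefore lies within $1/J$ of the ball of radius $J^2$ in a fixed subspace of dimension at most $J^{12}\delta d$. Take a $1/J$-net of this ball for each entry. We obtain a deterministic family $\mathcal H$ of matrix-valued functions with
$$\log|\mathcal H|\le k^2J^{12}\delta d\log(3J^3)=o(d),$$
such that $\Sigma^\circ$ is always within $2k/J$ of $\mathcal H$ in $L^2(p_X)$.

For a fixed $H\in\mathcal H$, the function
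$$\Theta\mapsto\int h(H(x))\big(e^{i\omega\cdot\Theta x}-e^{-|\omega|^2/2}\big)$$
has mean zero. By isotropy, it is Lipschitz with constant $\|h\|_\infty|\omega|/\sqrt d$. Gaussian concentration and a union bound show that the expected maximum of its modulus over $\mathcal H$ is $O\big(\sqrt{\log(2|\mathcal H|)/d}\big)=o(1)$. Replacing $H$ by $\Sigma^\circ$, and then by $\Sigma$, costs $O(1/J)$. This proves (5). ∎

### B. Proof of Theorem 1

**Part (a).** For a unit vector $x$, we have $Gx\sim\mathcal N(0,I_k)$. So Algorithm 1 has effective kernel $\bar\kappa(\cdot\mid\Theta x)$, and its utility loss is the one in (3). Given $S$, the columns of $(\Theta,\tilde\Theta)$ are $d$ independent copies of $(Z,\tilde Z)$. Hence $I(\Theta;W)=d\,I(Z;\tilde Z\mid S)$.

**Part (b).** By (a), it suffices to prove $R(D)\le\ell$, where $\ell=\liminf L_n(D)/d$. We may assume $\ell<\infty$. Along a subsequence, choose general defenses with utility loss at most $D$ and leakage $L=(\ell+o(1))d$.

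*Step 1: Reduction to a static defense.* Put the pairs $\zeta_r=(X_r,Y_r)$ in uniformly random order. They are now exchangeable given $\Theta$, and the queries remain independent of each other and of $\Theta$. For $r<n$, define
$$W=(\zeta_1,\dots,\zeta_r),\qquad g_W(y\mid x)=\mathbb P(Y_{r+1}=y\mid X_{r+1}=x,W).$$
This is a static defense with leakage at most $L$. Let $(X,Y)$ be a fresh query and its response under this defense. By the chain rule, the divergence of the law of $(\Theta,W,\zeta_{r+1})$ from that of $(\Theta,W,X,Y)$ is

$$
I(X_{r+1};\Theta,W)+I(Y_{r+1};\Theta\mid X_{r+1},W).\tag{10}
$$

The last $n-r$ queries share at most $r\log|\mathcal Y|$ nats with $(\Theta,W)$, because they are independent of $(\Theta,X_1,\dots,X_r)$. By their mutual independence and exchangeability, the first term of (10) is at most $r\log|\mathcal Y|/(n-r)$.

The second term is at most $I(\zeta_{r+1};\Theta\mid\zeta_1,\dots,\zeta_r)$. These quantities sum over $r$ to at most $L$. Hence, with $r_0=\lceil\sqrt{nd}\,\rceil$, some $r<r_0$ makes (10) at most
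$$\frac{r_0\log|\mathcal Y|}{n-r_0}+\frac L{r_0}\to0.$$
Fix this $r$. By Pinsker's inequality, the laws of $(\Theta,X,Y)$ and $(\Theta,X_\iota,Y_\iota)$ are within $o(1)$ in total variation.

*Step 2: The information bound.* Apply Lemma 1 to $W$, and let $C$ be the covariance of $\Theta$ given $W^+$. Gaussians maximize entropy at a given covariance, so
$$I(\Theta;W^+)\ge-\tfrac12\mathbb E\log\det C.$$
In particular, $C\succ0$ almost surely.

Let $\Pi_x:\mathbb R^k\to\mathbb R^{kd}$ be the isometry $v\mapsto v\otimes x$. Then $\Sigma(x)=\Pi_x^{\mathsf T}C\,\Pi_x$ and $d\int\Pi_x\Pi_x^{\mathsf T}=I$. Jensen's inequality, applied to each vector of an eigenbasis of $\Sigma(x)$, gives
$$
\log\det C=d\int\operatorname{tr}\big(\Pi_x^{\mathsf T}(\log C)\Pi_x\big)\le d\int\log\det\Sigma(x).
$$
Therefore

$$-\tfrac12\mathbb E\log\det\Sigma\le\ell+o(1).\tag{11}$$

*Step 3: Passing to the limit.* The variables $(Z,M,\Sigma,Y)$ are tight, since $\mathbb E|M|^2+\mathbb E\operatorname{tr}\Sigma=k$. Take a weak limit along a further subsequence and denote it by $(Z_*,M_*,\Sigma_*,Y_*)$.

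Given $(W^+,X)$, the response $Y$ is independent of $\Theta$. So (4) implies, for every bounded continuous $\varphi$,
$$
\mathbb E\big[e^{i\omega\cdot Z_*}\varphi(M_*,\Sigma_*,Y_*)\big]=\mathbb E\big[e^{i\omega\cdot M_*-\omega^{\mathsf T}\Sigma_*\omega/2}\varphi(M_*,\Sigma_*,Y_*)\big].
$$
Thus $Z_*$ has conditional law $\mathcal N(M_*,\Sigma_*)$ given $(M_*,\Sigma_*,Y_*)$.

By (5), $Z_*\sim\mathcal N(0,I)$ is independent of $\Sigma_*$. With $S=I-\Sigma_*$, we obtain
$$\mathbb E[e^{i\omega\cdot M_*}\mid S]=e^{-\omega^{\mathsf T}S\omega/2}.$$
Hence $S\succeq0$, and $M_*\sim\mathcal N(0,S)$ given $S$.

The function $\operatorname{tr}\Sigma-\log\det\Sigma$ is nonnegative and lower semicontinuous. Also, $\operatorname{tr}\Sigma\le\mathbb E[|Z|^2\mid W^+,X]$ is uniformly integrable. So (11) yields
$$-\tfrac12\mathbb E\log\det(I-S)\le\ell,$$
and in particular $S\prec I$ almost surely.

It follows that $(S,Z_*,M_*)$ has the law of $(S,Z,\tilde Z)$ in Section III-A. Define $q(y\mid\tilde z,S)=\mathbb P(Y_*=y\mid M_*=\tilde z,S)$. Since $Z_*$ and $Y_*$ are independent given $(M_*,S)$, the conditional law of $Y_*$ given $Z_*$ is $\bar\kappa$.

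It remains to check utility. Let $\mu$ be the authentic joint law of the features and the response, which does not depend on $d$. Let $\nu_d$ be the law of $(\Theta X_\iota,Y_\iota)$. Data processing gives $D_{\rm KL}(\mu,\nu_d)\le D$. By Step 1, $\nu_d$ converges weakly to the law of $(Z_*,Y_*)$. Relative entropy is weakly lower semicontinuous, so the design satisfies the constraint in (3). Hence $R(D)\le\ell$. ∎

### C. Proof of Theorem 2

For a function $f(y\mid z)$, let $\|f\|=\sup_{y,z}|f(y\mid z)|/\kappa(y\mid z)$. Put $t_j=64^{-j}/(16k\Lambda^2)$ for $j\ge0$. Gaussian concentration gives $\mathbb Ee^{v|N|}\le e^{v\sqrt k+v^2/2}$ for $v\ge0$, and hence
$$\mathbb Ee^{\Lambda\sqrt{t_j}|N|}\le\exp\big(\tfrac9{32}8^{-j}\big)\le1+\tfrac128^{-j}.$$
The Lipschitz assumption therefore implies
$$\|(I-P_{t_j})\kappa\|\le\tfrac128^{-j},\qquad\|(2I-P_{t_j})f\|\le4\|f\|.$$

Define $q_0=\kappa$ and $q_{j+1}=(2I-P_{t_j})q_j$. The operators commute, so
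$$
\|q_{j+1}-q_j\|=\Big\|\prod_{r<j}(2I-P_{t_r})\,(I-P_{t_j})\kappa\Big\|\le2^{-j-1}.
$$
Thus $\|q_j-\kappa\|\le1$, which gives $q_j\ge0$. The recursion preserves $\sum_yq_j(y\mid z)=1$, so each $q_j$ is a kernel. Iterating the identity $q_j=\frac12P_{t_j}q_j+\frac12q_{j+1}$ gives
$$\kappa=\sum_{j\ge0}2^{-j-1}P_{t_j}q_j .$$

With probability $2^{-j-1}$, choose $S=I/(1+t_j)$ and $q(\cdot\mid\tilde z,S)=q_j(\cdot\mid S^{-1}\tilde z)$. Then $S^{-1}\tilde Z=Z+\sqrt{t_j}N$, so $\bar\kappa=\kappa$. Since $\sum_jj2^{-j-1}=1$,
$$
I(Z;\tilde Z\mid S)=\frac k2\sum_{j\ge0}2^{-j-1}\log(1+1/t_j)\le\frac k2\log\big(64(1+16k\Lambda^2)\big).\qquad∎
$$

### D. Proof of Theorem 3

**Lemma 2.** *Fix $\rho\in(0,1)$ and let $\tau=4\pi^2\rho/\log m$. For large $m$, there is a smooth distribution function $F$ such that, uniformly on $\mathbb R$,*
$$|F'-\sigma'|\le\sigma'/2,\qquad|P_\tau F-\sigma|\le o(m^{-1/2})\min\{\sigma,1-\sigma\}.$$

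*Proof.* Let $H$ be an even entire function that is real on $\mathbb R$ and bounded on the strip $|\operatorname{Im}\omega|\le3/2$. Define
$$
f_H(z)=\frac1{2\pi}\int_{\mathbb R}H(\omega)\frac{\pi\omega}{\sinh\pi\omega}e^{i\omega z}\,d\omega,\qquad
[H]=|H(i)|+\int_{\mathbb R}\big|H(u+\tfrac32i)\big|(1+|u|)e^{-\pi|u|}\,du .
$$
The logistic law has characteristic function $\pi\omega/\sinh\pi\omega$, so $f_1=\sigma'$.

For $z\ge0$, move the contour to $\operatorname{Im}\omega=3/2$. The only pole crossed is at $i$, and it contributes $H(i)e^{-z}$. On the new line, $|\sinh\pi\omega|=\cosh\pi u$. Since $f_H$ is even and $\sigma'(z)\ge e^{-|z|}/4$, there is an absolute constant $c_0$ with

$$|f_H|\le c_0[H]\,\sigma'.\tag{12}$$

Fix $\rho'\in(\rho,1)$ and let $\Omega=2\pi\rho'/\tau$. Let $\chi(\omega)$ be $\int_{-\Omega}^{\Omega}e^{-(\omega-v)^2/2}dv$, normalized so that $\chi(0)=1$. On the strip, with $u=\operatorname{Re}\omega$, Gaussian tail bounds give
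$$
|\chi(\omega)|=O\big(e^{-(|u|-\Omega)_+^2/2}\big),\qquad|\chi(\omega)-1|=O\big(e^{-(\Omega-|u|)_+^2/2}\big).
$$
Since $e^{-\pi\Omega}=m^{-\rho'/(2\rho)}$, the second estimate gives
$$[\chi-1]=O(\Omega e^{-\pi\Omega})=o(m^{-1/2}).$$

For $\tau\le1/2$, we have
$$\tfrac12\tau u^2-\tfrac12(|u|-\Omega)_+^2\le\pi\rho'|u|+O(1),\qquad |e^{\tau\omega^2/2}-1|\le\tfrac12\tau|\omega|^2e^{\tau u^2/2}.$$
As $\rho'<1$, these imply $[\chi\cdot(e^{\tau\omega^2/2}-1)]=O(\tau)$.

Now take $H=\chi e^{\tau\omega^2/2}$. Then $[H-1]\to0$ and $\int f_H=H(0)=1$. By (12), $f_H$ is a probability density with $|f_H-\sigma'|\le\sigma'/2$ for large $m$. Let $F$ be its distribution function. We have $P_\tau f_H=f_\chi$ and $|f_\chi-\sigma'|\le o(m^{-1/2})\sigma'$. Integrating from either end of the line completes the proof. ∎

**Part (a).** Increasing $\varepsilon$ if necessary, assume $\varepsilon\ge1/m$. Put
$$t=\frac{\varepsilon}{1-\eta/2},\qquad v=B^2t,\qquad\rho=\frac{1-\eta}{1-\eta/2}.$$
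Take $\tau$ and $F$ from Lemma 2, and note that $v\le\tau$. The key is $\tilde\theta=\theta+\sqrt tG$, with $G\sim\mathcal N(0,I_d)$. Alice returns $1$ with probability $(P_{\tau-v}F)(B\tilde\theta\cdot x)$.

*Undetectability.* Condition on the queries. Let $\Gamma$ be their Gram matrix, and let $z_r=B\theta\cdot x_r$. Write $F_1=F$ and $F_{-1}=1-F$. For $\alpha\in[0,1]$, define
$$
Q_\alpha(y)=\mathbb E\prod_{r=1}^mF_{y_r}(z_r+w_r),\qquad w\sim\mathcal N\big(0,\ \tau I+\alpha v(\Gamma-I)\big).
$$
The served responses have law $Q_1$. Under $Q_0$ they are independent, and by Lemma 2 each has chi-square divergence $o(1/m)$ from its authentic law. So $Q_0$ is within $o(1)$ of the authentic law in total variation.

Put $s_r=(\log F_{y_r})'(z_r+w_r)$. Differentiating a Gaussian expectation with respect to its covariance gives
$$
\frac{d}{d\alpha}Q_\alpha(y)=v\,\mathbb E\Big[\prod_rF_{y_r}(z_r+w_r)\sum_{r<l}\Gamma_{rl}s_rs_l\Big].
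$$
Given $w$, draw $y$ from the product law in this formula. Then the $s_r$ are independent and centered, with variances
$$\frac{F'^2}{F(1-F)}\le9\sigma'\le\frac94.$$
The products $s_rs_l$ are orthogonal, so Cauchy–Schwarz gives
$$\sum_y|Q_1(y)-Q_0(y)|\le\tfrac94v\Big(\sum_{r<l}\Gamma_{rl}^2\Big)^{1/2}.$$
Since $\mathbb E\Gamma_{rl}^2=1/d$, the expectation of the right side is $O(\varepsilon m/\sqrt d)=o(1)$.

*Privacy.* The log-likelihood ratio of $\mathcal N(\theta,tI)$ against $\mathcal N(0,(1+t)I)$, evaluated at $\tilde\theta$, is
$$\frac d2\log(1+1/t)-\frac{|G|^2}2+\frac{|\tilde\theta|^2}{2(1+t)}=\frac d2\log(1+1/t)+o_P(d).$$
Any ball of radius $\sqrt{\varepsilon d}$ has prior mass at most $\varepsilon^{(d-1)/2}$. By a change of measure, a list of size $e^{o(d)}$ succeeds with probability at most
$$o(1)+e^{o(d)}(1+1/t)^{d/2}\varepsilon^{(d-1)/2}.$$
This tends to zero, because $\varepsilon(1+1/t)\to1-\eta/2$ and $\varepsilon^{-1/2}\le\sqrt m=e^{o(d)}$.

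**Part (b).** Let $u=\theta/\sqrt d$, and let $g(x)\in[-1,1]$ be the mean served response given $W$.

*The case $\varepsilon m/\sqrt d\to\infty$.* Under the authentic model, $\sqrt d\,YX$ has mean $c_du$, where
$$c_d=\mathbb E[(\theta\cdot X)\tanh(B\theta\cdot X/2)]$$
has a positive limit. Under the defense and given $(\theta,W)$, the vectors $\xi_r=\sqrt d\,Y_rX_r-c_du$ are independent. They have covariance at most $I$ and mean
$$\beta=\sqrt d\int g(x)\,x\,dp_X-c_du.$$
The statistic $T=\frac1{m(m-1)}\sum_{r\ne l}\xi_r\cdot\xi_l$ has conditional mean $|\beta|^2$ and conditional variance at most
$$\frac{4|\beta|^2}m+\frac{2d}{m(m-1)}.$$

The authentic model has $\beta=0$, so there $T=O_P(\sqrt d/m)$. By undetectability, the same holds under the defense. Chebyshev's inequality then gives $|\beta|^2=O_P(\sqrt d/m)$. The single estimate $\hat\theta=(d/c_d)\int g(x)\,x\,dp_X$ satisfies
$$|\hat\theta-\theta|^2/d=|\beta|^2/c_d^2=o_P(\varepsilon).$$

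If $g$ is determined by $\theta$, the test may instead average the scalars $\xi_r\cdot\beta/|\beta|$. This forces $|\beta|^2=O(1/m)$, as claimed in Section IV.

*The case $\varepsilon\ge(1+\eta)\varepsilon_m$.* When $m>d$, the previous case applies. So assume $m\le d$.

Multiply each query by an independent $\chi_d$ variable to obtain $G\sim\mathcal N(0,I_d)$, and extend $g$ by $g(G)=g(G/|G|)$. Define $\omega$ by $e^{-\pi\omega}=m^{-1/2}\log m$. For a unit vector $v$, let $\varphi_v(G)=\sin(\omega B\,v\cdot G)$. Let $\phi_B$ be the density of $\mathcal N(0,B^2)$.

Move the contour to $\operatorname{Im}z=2\pi$, crossing the pole of $\tanh(z/2)$ at $i\pi$, whose residue is $2$. This gives
$$
c:=\operatorname{Im}\int_{\mathbb R}\tanh(z/2)\,e^{i\omega z}\phi_B(z)\,dz=4\pi\phi_B(i\pi)e^{-\pi\omega}+O(e^{-2\pi\omega})\asymp\frac{\log m}{\sqrt m}.
$$
Since $\mathbb E|\theta\cdot X-u\cdot G|=O(d^{-1/2})=o(c)$, the authentic mean of $Y\varphi_u(G)$ is $(1+o(1))c$. Its empirical mean over $m$ queries has standard deviation at most $m^{-1/2}=o(c)$, both authentically and given the key. Undetectability therefore implies that, with probability tending to one,

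$$\mathbb E_G[g\,\varphi_u]\ge c/2.\tag{13}$$

Bob builds a subspace $E$ from $g$ alone. Write $\Pi_E$ for the orthogonal projection, and put $g_E=\mathbb E_G[g\mid\Pi_EG]$. He starts from $E=\{0\}$. While some unit vector $v$ has $|\mathbb E_G[(g-g_E)\varphi_v]|>c/4$, he adds $v$ to $E$.

After $v$ is added, $\varphi_v$ is a function of $\Pi_EG$. So each step increases $\mathbb E_Gg_E^2$ by at least $c^2/16$. Since $\mathbb E_Gg_E^2\le1$, the process stops with
$$\dim E\le16/c^2=O(m/\log^2m).$$

On the event (13), we then have $\mathbb E_G[g_E\varphi_u]\ge c/4$. Integrating out the component of $G$ orthogonal to $E$ gives
$$c/4\le\exp\big(-\tfrac12\omega^2B^2|u-\Pi_Eu|^2\big).$$
Since $\omega\sim(\log m)/(2\pi)$,
$$
|u-\Pi_Eu|^2\le\frac{2\log(4/c)}{\omega^2B^2}=(1+o(1))\frac{4\pi^2}{B^2\log m}.
$$

Bob lists $\sqrt d$ times a $1/m$-net of the unit ball of $E$. The list has size at most $(3m)^{\dim E}=e^{O(m/\log m)}=e^{o(d)}$. For large $d$, it succeeds at level $\varepsilon$ whenever (13) holds. ∎
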